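\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}

\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\ans}{\mathtt{ans}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\suc}{\mathsf{s}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\kwif}{\mathtt{if}\ }
\newcommand{\kwthen}{\ \mathtt{then}\ }
\newcommand{\kwelse}{\ \mathtt{else}\ }
\newcommand{\thmname}[1]{\textnormal{\textbf{[#1]}}}

\begin{document}
\title{Complete Recursion-Free Synthesis in Saturation for Alternating Quantifiers and Nested Computable Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Synthesis in Saturation for Alternating Quantifiers}
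\institute{}
\maketitle

\begin{abstract}
We give a saturation algorithm that synthesizes recursion-free programs from first-order specifications with an arbitrary quantifier prefix. More generally, each output may have its own set of computable symbols, provided these sets are nested. Earlier soundness and completeness results for superposition-based synthesis of such programs cover the prefix $\forall\ol{x}.\exists y$ with one set of computable symbols. We prove that our algorithm is sound. We also prove that it is complete for first-order logic with equality and without built-in theories, if saturation is fair and the term ordering respects the nesting. In this case it finds programs whenever any strategy, effective or not, can choose correct computable terms by inspecting computable ground atoms. As a consequence, solvability is decidable, though not elementary, for nested specifications that are monadic, equality-free and have a universal negation. Without nesting, both completeness for strategies and decidability fail already for two outputs.
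\end{abstract}

\section{Introduction}
Deductive synthesis obtains a program from a proof that its specification can be met~\cite{MW80}. Hozzov\'a, Kov\'acs, Norman and Voronkov~\cite{HKNV23} carry this out inside a saturation-based prover. Their specifications have the form $\forall\ol{x}.\exists y.F[\ol{x},y]$, and their programs are $\mathtt{if}$-$\mathtt{then}$-$\mathtt{else}$ terms over symbols declared \emph{computable}. Their main result is soundness: a program returned by saturation satisfies the specification. Hajdu, Hozzov\'a, Kov\'acs and Wagner~\cite{HHKW26} showed that this calculus can miss programs, and gave a refinement that finds a program whenever one exists.

In both works all inputs are available before any output is chosen, and there is one set of computable symbols. In this paper we lift these restrictions. We consider specifications
\begin{equation}\label{eq:prefix}
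A\rightarrow\forall\ol{x}_1.\exists y_1\ldots\forall\ol{x}_k.\exists y_k.\,F,
\end{equation}
where the program for $y_i$ may read only $\ol{x}_1,\dots,\ol{x}_i$. Later outputs may also use more function and predicate symbols than earlier ones. We call such specifications \emph{nested}. They cannot be solved one output at a time, because a correct witness for $y_1$ may leave $y_2$ with uncomputable witnesses only (Example~\ref{ex:main}).

\paragraph{The approach in a nutshell.}
We attach to each clause an answer literal $\ans(r_1,\dots,r_j)$ that holds candidate terms for the first $j$ outputs. Superposition unifies the answers of its premises on their common length. When a clause is computable for $y_j$, we remove $r_j$ from its answer. Each such removal in a refutation contributes branches to the program for $y_j$.

The main difficulty is completeness. If saturation does not derive the empty clause, we must defeat every candidate solution with a countermodel. The countermodel depends on the outputs of the candidate, and these outputs depend on the countermodel. We break this circle by building a family of interpretations, one for each tuple of outputs, such that the part visible to $y_i$ depends only on the outputs before $y_i$.

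\paragraph{Contributions.}
We prove the following results.\footnote{All proofs are in Appendix~\ref{app:proofs}.}
\begin{itemize}
\item[$\bullet$] We extend the soundness theorem of~\cite{HKNV23} to nested specifications. The programs have size linear in the ground expansion of the refutation (Section~\ref{sec:answers}).
\item[$\bullet$] We give a superposition calculus for nested specifications (Section~\ref{sec:calculus}). Our main result, Theorem~\ref{thm:main}, states that it is complete under fair saturation, for term orderings that respect the nesting and in the absence of built-in theories. We do not assume that programs exist: it is enough that some strategy observing computable ground atoms meets the specification (Section~\ref{sec:complete}).
\item[$\bullet$] We deduce that solvability is decidable for a monadic class of nested specifications, and show that it is not elementary. Without nesting, solvability in the same class is undecidable, and no algorithm has the property stated in Theorem~\ref{thm:main} (Section~\ref{sec:limits}).
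\end{itemize}

\section{Preliminaries}
We use multi-sorted first-order logic with equality $\simeq$ over a finite signature $\Sigma$. No other symbol has a built-in meaning, so theories enter only through axioms. Clauses are multisets of literals, and $\square$ is the empty clause. We write $\ol{u}$ for a tuple and $|\ol{u}|$ for its length.

\subsection{Specifications, Programs and Strategies}
\begin{definition}[Specification]
A \emph{specification} consists of a closed formula $A$, a formula $F[y_1,\dots,y_k]$ with no other free variables, and sets $\Sigma_1,\dots,\Sigma_k\subseteq\Sigma$. The symbols in $\Sigma_i$ are \emph{computable for} $y_i$. For each $i$ we require a ground $\Sigma_i$-term $d_i$ of the sort of $y_i$. The specification is \emph{nested} if $\Sigma_1\subseteq\dots\subseteq\Sigma_k$.
\end{definition}
Both $A$ and $F$ may contain quantifiers. Inputs are represented by constants. Thus~\eqref{eq:prefix}, with computable symbols $\Sigma_c$, becomes a nested specification when we replace each $\ol{x}_i$ by fresh constants $\ol{\sigma}_i$ and put $\Sigma_i=\Sigma_c\cup\{\ol{\sigma}_1,\dots,\ol{\sigma}_i\}$. The setting of~\cite{HKNV23,HHKW26} is the case $k=1$.

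A \emph{program} for $y_i$ is a ground term built from $\Sigma_i$ and the constructor $\kwif G\kwthen s\kwelse t$, where $G$ is a quantifier-free formula built from the same symbols and $\simeq$. Programs $p_1,\dots,p_k$ for $y_1,\dots,y_k$ form a \emph{solution} if $A\rightarrow F[p_1,\dots,p_k]$ is valid. The size of a solution counts shared subexpressions once.

\begin{definition}[Strategy]
For an interpretation $M$, let $\view_i(M)$ be the set of ground $\Sigma_i$-atoms, including equations, that are true in $M$. A \emph{strategy} is a tuple of functions $\tau_1,\dots,\tau_k$, where $\tau_i$ maps such sets to ground $\Sigma_i$-terms of the sort of $y_i$. It is \emph{winning} if every model $M$ of $A$ satisfies
\[F[\tau_1(\view_1(M)),\dots,\tau_k(\view_k(M))].\]
\end{definition}
A solution gives a winning strategy: we evaluate its conditions, innermost first. This strategy consults a fixed finite set of atoms. A general strategy may consult infinitely many atoms and need not be effective.

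\subsection{Orderings, Selection and Rewriting}
We follow the usual conventions of superposition~\cite{BG94,NR01}. In clauses, an atom $P(\ol{t})$ is written as the equation $P(\ol{t})\simeq\true$ in an extra sort without variables. The constant $\true$ counts as a member of every $\Sigma_i$. In an ordinary interpretation, equations of the extra sort are read as equivalences.

We fix a simplification ordering $\succ$ that is total on ground terms. Literals $s\simeq t$ and $s\not\simeq t$ are compared as the multisets $\{s,t\}$ and $\{s,s,t,t\}$, and clauses as multisets of literals. A \emph{selection function} selects a possibly empty set of negative literals in each clause. A literal $L$ of $C$ is \emph{eligible} under a substitution $\theta$ if it is selected, or if nothing is selected and no literal of $C\theta$ is greater than $L\theta$.

A convergent ground rewrite system $R$ defines an interpretation whose elements are the $R$-normal forms. A ground equation is \emph{true in} $R$ if its sides have the same normal form.

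\section{Illustrative Example}
\begin{example}\label{ex:main}
We must choose a service $y_1$ before a request $x$ arrives, and then produce an acceptable reply $y_2$:
\[\exists y_1.\forall x.\exists y_2.\ \ok(y_1,x,y_2).\]
The symbols $a,b,f,P$ are computable, while $\ok$ and $h$ are not. The assumptions are:
\[
\begin{array}{ll@{\qquad}ll}
\text{(A1)}&\forall x.\ \ok(a,x,h(x)) & \text{(A3)}&\forall x.\ P(x)\rightarrow \ok(b,x,f(x))\\
\text{(A2)}&\forall x.\ P(x)\rightarrow \ok(a,x,x) & \text{(A4)}&\forall x.\ \neg P(x)\rightarrow \ok(b,x,x)
\end{array}
\]
There are two obvious ways to apply a $\forall\exists$ synthesizer, and both can fail. If we ask for the pair $(y_1,y_2)$, we may get $\kwif P(x)\kwthen(a,x)\kwelse(b,x)$, whose first component reads $x$. If we first ask for $y_1$ alone, we may get $a$, which is a correct witness by (A1). No program for $y_2$ exists after this choice, as the least Herbrand model with $P$ empty shows.

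Our calculus replaces $x$ by a constant $\sigma$ that is computable only for $y_2$. It then derives the following clauses, where BR abbreviates superposition followed by deletion of $\true\not\simeq\true$.
\begin{enumerate}
\item $\neg\ok(y_1,\sigma,y_2)\lor\ans(y_1,y_2)$ \hfill [specification]
\item $\neg P(\sigma)\lor\ans(b,f(\sigma))$ \hfill [BR A3, 1]
\item $\neg P(\sigma)\lor\ans(b)$ \hfill [removal 2]
\item $P(\sigma)\lor\ans(b,\sigma)$ \hfill [BR A4, 1]
\item $\ans(b,\sigma)$ \hfill [BR 4, 3]
\item $\ans(b)$ \hfill [removal 5]
\item $\square$ \hfill [removal 6]
\end{enumerate}
Step~7 gives the program $b$ for $y_1$. After simplification, steps~3 and~6 give the program $\kwif P(x)\kwthen f(x)\kwelse x$ for $y_2$. The calculus does not resolve clause~1 with (A1), since $h(\sigma)$ is not computable for $y_2$. It does not remove $b$ from clause~3 either, since $P(\sigma)$ is not computable for $y_1$.
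\end{example}

\section{Program Synthesis with Answer Tuples}\label{sec:answers}
In Sections~\ref{sec:answers}--\ref{sec:complete} we fix a nested specification. Let $N$ be a clausal normal form of $A\land\neg F[\ol{y}]$, computed as if $\ol{y}$ were constants. For given values of $\ol{y}$, an interpretation satisfies $A\land\neg F$ if and only if it can be expanded to a model of $N$. We add to $\Sigma$ the new symbols of $N$, and a constant for each sort that has no ground term. None of these symbols is computable.

\subsection{Levels and Answer Clauses}
The \emph{level} of a symbol is the least $i$ such that it belongs to $\Sigma_i$, or $k+1$ if there is no such $i$. Variables also have levels. The variable $y_i$ has level $i$, and the other variables of $N$ have level $k+1$. The level $\lev(E)$ of a term or clause $E$ is the greatest level of a symbol or variable in it, and $\lev(\square)=1$. By nesting, for $i\le k$ the ground terms of level at most $i$ are exactly the ground $\Sigma_i$-terms.

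A variable of level $i$ may be used only if its sort has a ground term of level at most $i$. Renamings preserve levels. A substitution $\theta$ is \emph{admissible} if $\lev(x\theta)\le\lev(x)$ for all $x$. Admissible substitutions are closed under composition.

\begin{definition}[Answer clause]
An \emph{answer clause} is an expression
\[C\lor\ans(r_1,\dots,r_j),\qquad 0\le j\le k,\]
where $C$ is a clause and each $r_i$ is a term of the sort of $y_i$ with $\lev(r_i)\le i$. We call $(r_1,\dots,r_j)$ its \emph{answer}, and omit the answer if $j=0$. We read it as the formula $C\lor o_1\not\simeq r_1\lor\dots\lor o_j\not\simeq r_j$, where $o_1,\dots,o_k\notin\Sigma$ are constants denoting the outputs.
\end{definition}
We write $\cC,\cD,\cE$ for answer clauses. \emph{Ground instances} are always taken under admissible substitutions, and $\gr(S)$ is the set of ground instances of members of $S$. The \emph{initial set} $S_0$ contains $C\lor\ans(y_1,\dots,y_j)$ for each $C\in N$. Here $j$ is the greatest index such that $y_j$ occurs in $C$, or $0$ if there is none.

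We use two kinds of inferences. A \emph{sound inference} has variable-disjoint premises $\cC_1,\dots,\cC_n$, a conclusion $\cC$, and an admissible substitution $\theta$ such that the quantifier-free formula $\cC_1\theta\land\dots\land\cC_n\theta\rightarrow\cC$ is valid. The second kind is \emph{answer removal}:
\[
\frac{C\lor\ans(r_1,\dots,r_j)}{(C\lor\ans(r_1,\dots,r_{j-1}))\theta}\quad\text{(Rem)}
\]
It requires that $j\ge1$ and that all symbols of $C$, apart from variables, have level at most $j$. The substitution $\theta$ replaces the variables of level above $j$ by distinct fresh variables of level $j$. This restricts the conclusion to those instances of $C$ that the program for $y_j$ can test.

A \emph{refutation} is a derivation of $\square$, with empty answer, from $S_0$ by inferences of these two kinds.

\subsection{From Refutations to Programs}\label{sec:extract}
We first make a refutation ground by traversing it backwards, starting with $\square$. Suppose that $\cC$ has received the ground instance $\cC\gamma$, and was inferred from $\cC_1,\dots,\cC_n$ with substitution $\theta$. We extend $\gamma$ admissibly so that it grounds every $\cC_i\theta$, and give $\cC_i$ the instance $\cC_i\theta\gamma$. A clause may receive several instances. Listing all instances in the order of the refutation gives its \emph{ground expansion} $\Pi$. Each entry of $\Pi$ is in $\gr(S_0)$, or is entailed by earlier entries, or is obtained from an earlier entry by Rem.

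We now define $p_1,\dots,p_k$ in this order. Consider the Rem steps of $\Pi$ that remove a $j$-th component, ordered by the positions of their conclusions. Let their premises be $C_m\lor\ans(r_{m,1},\dots,r_{m,j})$ for $m=1,\dots,n$. We put
\begin{equation}\label{eq:program}
\begin{split}
B_m&:=\neg C_m\land\textstyle\bigwedge_{i<j}p_i\simeq r_{m,i},\\
p_j&:=\kwif B_1\kwthen r_{1,j}\kwelse\cdots\ \kwif B_n\kwthen r_{n,j}\kwelse d_j.
\end{split}
\end{equation}

\begin{theorem}\label{thm:sound}
\thmname{From Refutations to Solutions}
Let $\Pi$ be a ground expansion of a refutation for a nested specification. Then the programs~\eqref{eq:program} form a solution. Its size is linear in the total size of $\Pi$ and $d_1,\dots,d_k$.
\end{theorem}
For $k=1$ and removal from ground clauses, \eqref{eq:program} is the construction of~\cite{HKNV23}, up to the default branch. As there, soundness also holds modulo a background theory, with the same proof. Note that $\Pi$ can be much larger than the non-ground refutation.

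\section{Superposition with Answer Tuples}\label{sec:calculus}
\subsection{The Calculus}
Unification must respect levels. This does not cost us most general unifiers.

\begin{lemma}\label{lem:mgu}
\thmname{Admissible Unifiers}
Consider finitely many equations whose variables lie in a finite set $X$. It is decidable whether they have an admissible unifier. If they do, one can compute an admissible unifier $\theta$ such that every admissible unifier agrees on $X$ with $\theta\eta$ for some admissible $\eta$.
\end{lemma}
We call $\theta$ the \emph{admissible mgu}, taking for $X$ the variables of the premises of an inference. Our calculus consists of Rem and the rules of Figure~\ref{fig:calculus}. Answers are never selected or rewritten, and they play no part in eligibility.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Superposition (Sup):}
\[
\frac{\underline{l\simeq r}\lor D\lor\ans(\ol{v})\qquad \underline{s[l']\bowtie t}\lor C\lor\ans(\ol{u})}
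{(s[r]\bowtie t\lor C\lor D\lor\ans(\ol{u}\sqcup\ol{v}))\theta}
\]
Here $\bowtie$ is $\simeq$ or $\not\simeq$, and $\ol{u}\sqcup\ol{v}$ is the longer tuple ($\ol{u}$ in case of a tie). The substitution $\theta$ is the admissible mgu of $l=l'$ and all $u_i=v_i$ with $i\le\min(|\ol{u}|,|\ol{v}|)$. We require that $l'$ is not a variable, $r\theta\not\succeq l\theta$, and $t\theta\not\succeq s[l']\theta$.

\medskip
\textbf{Equality resolution (ER) and equality factoring (EF):}
\[
\frac{\underline{s\not\simeq s'}\lor C\lor\ans(\ol{u})}{(C\lor\ans(\ol{u}))\theta}
\qquad
\frac{\underline{s\simeq t}\lor s'\simeq t'\lor C\lor\ans(\ol{u})}{(t\not\simeq t'\lor s\simeq t'\lor C\lor\ans(\ol{u}))\theta}
\]
Here $\theta$ is the admissible mgu of $s=s'$. For EF we require $t\theta\not\succeq s\theta$.
\end{minipage}}
\caption{Superposition with answer tuples. Underlined literals are eligible under $\theta$.}\label{fig:calculus}
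\end{figure}

\begin{lemma}\label{lem:rules}
\thmname{Soundness of the Rules}
All inferences of Figure~\ref{fig:calculus} are sound.
\end{lemma}

For completeness, the ordering must respect the nesting.
\begin{definition}[Layered ordering]
The ordering $\succ$ is \emph{layered} if $\lev(s)>\lev(t)$ implies $s\succ t$ for all ground terms $s,t$.
\end{definition}
Layered orderings always exist: take a lexicographic path ordering whose precedence puts symbols of higher level above those of lower level. For $k=1$ they are the partitioned orderings of~\cite{HHKW26}.

\subsection{The Saturation Algorithm}
We compare ground answer clauses $C\lor\ans(\ol{u})$ first by $C$ and then by $|\ol{u}|$. This ordering is well-founded.

\begin{definition}[Redundancy]
A ground answer clause $\cC=C\lor\ans(\ol{u})$ is \emph{redundant} in $S$ if $C$ is equationally entailed by those clauses $D$ for which some $D\lor\ans(\ol{v})\in\gr(S)$ is smaller than $\cC$ and $\ol{v}$ is a prefix of $\ol{u}$. An answer clause is redundant if all its ground instances are.
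\end{definition}
Prefixes need not be proper. For example, if Rem is applied to $C\lor\ans(\ol{r})$ with $C$ ground, the conclusion makes the premise redundant.

\begin{algorithm}[t]
\caption{Saturation for Nested Specifications}\label{alg:sat}
\begin{enumerate}
\item Set $S:=S_0$.
\item If $\square\in S$, return the programs~\eqref{eq:program} for its refutation.
\item If the conclusion of every inference of the calculus from $S$ has been in $S$ at some point, up to renaming, return ``no solution''.
\item Either add to $S$ the conclusion of Rem or of a sound inference from $S$, or delete a clause that is redundant in $S$. Go to step~2.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:sat} may use sound inferences beyond Figure~\ref{fig:calculus}, for instance to simplify clauses. For a run of the algorithm, let $S^*$ be the set of all answer clauses that ever belong to $S$. A clause is \emph{persistent} if it belongs to $S$ from some point on. The run is \emph{fair} if it derives $\square$, or if the conclusion of every inference of the calculus from persistent clauses is in $S^*$, up to renaming, or is redundant in $S^*$. Performing inferences in first-in, first-out order gives a fair run. A run that stops in step~3 is fair.

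\section{Completeness}\label{sec:complete}
We can now state our main result.

\begin{theorem}\label{thm:main}
\thmname{Soundness and Completeness for Nested Specifications}
Consider a nested specification and a fair run of Algorithm~\ref{alg:sat} with a layered ordering and any selection function. The following are equivalent:
\begin{enumerate}
\item[(a)] the specification has a winning strategy;
\item[(b)] the specification has a solution;
\item[(c)] the run derives $\square$.
\end{enumerate}
If they hold, the run terminates and returns a solution.
\end{theorem}

Condition (a) covers procedures with loops or recursion, as long as they terminate in every model of $A$ and access the model only by applying their computable symbols and testing equality. If such procedures meet a nested specification, then every fair run with a layered ordering finds recursion-free programs that do so too.

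To prove that (a) implies (c), we fix a fair run with a layered ordering and $\square\notin S^*$. For each $\cC\in\gr(S^*)$ that is not redundant in $S^*$, we fix a \emph{parent} $\cC_0\in S^*$ and an admissible $\gamma$ with $\cC=\cC_0\gamma$. The parent is persistent, since all ground instances of a deleted clause are redundant in $S^*$. We let $\cC$ inherit its selected literals from its parent.

A \emph{play} is a tuple $\ol{w}=(w_1,\dots,w_k)$ in which $w_i$ is a ground $\Sigma_i$-term of the sort of $y_i$. Let $G_{\ol{w}}$ consist of the members of $\gr(S^*)$ whose answer is a prefix of $\ol{w}$. This set is well-ordered by $\succ$. We adapt the model construction of Bachmair and Ganzinger~\cite{BG94} to it. For $\cC=C\lor\ans(\ol{u})\in G_{\ol{w}}$, let $R_\cC$ be the set of rules produced by smaller members of $G_{\ol{w}}$. Then $\cC$ \emph{produces} the rule $l\to r$ if:
\begin{enumerate}
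\item[(P1)] $\cC$ is not redundant in $S^*$, and $|\ol{u}|<\lev(C)$;
\item[(P2)] nothing is selected in $\cC$, and $C=C'\lor l\simeq r$, where $l\succ r$ and $l\simeq r$ is greater than every literal of $C'$;
\item[(P3)] $l$ is irreducible by $R_\cC$;
\item[(P4)] $C$ is false in $R_\cC$, and $C'$ is false in $R_\cC\cup\{l\to r\}$.
\end{enumerate}
Let $R_{\ol{w}}$ be the set of all produced rules. It is convergent (see Appendix~\ref{app:complete}), and we write $M_{\ol{w}}$ for its interpretation. The inequality in (P1) stops an output from influencing what that output can see.

\begin{lemma}\label{lem:local}
\thmname{Independence from Later Outputs}
Let $1\le i\le k$, and let the plays $\ol{w},\ol{w}'$ agree in their first $i-1$ components. Then every ground term of level at most $i$ has the same normal form in $R_{\ol{w}}$ and $R_{\ol{w}'}$. In particular, $\view_i(M_{\ol{w}})=\view_i(M_{\ol{w}'})$.
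\end{lemma}

Since answers are never rewritten, we cannot expect $M_{\ol{w}}$ to be a countermodel for every play. It is one for plays that are in normal form with respect to their own rewrite system.

\begin{lemma}\label{lem:model}
\thmname{Countermodels for Irreducible Plays}
If every component of the play $\ol{w}$ is irreducible by $R_{\ol{w}}$, then $M_{\ol{w}}$ satisfies $A\land\neg F[\ol{w}]$.
\end{lemma}

Against any given strategy, Lemma~\ref{lem:local} lets us build such a play one component at a time. This yields Theorem~\ref{thm:main}.

\section{Decidability and the Role of Nesting}\label{sec:limits}
Theorem~\ref{thm:main} reduces the existence of programs to the existence of a strategy, which can be easier to decide. We call a specification \emph{monadic} if it has one sort, all symbols have arity at most one, and $A\land\neg F$ is equality-free and universal. Here universal means that the negation normal form has no existential quantifier. Programs may still test equality, and there may be infinitely many computable terms.

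\begin{theorem}\label{thm:decide}
\thmname{Nested Monadic Specifications}
It is decidable whether a nested monadic specification has a solution. When the number of outputs is part of the input, this problem is not decidable in elementary time.
\end{theorem}
The decision procedure is separate from Algorithm~\ref{alg:sat}. We do not claim that saturation terminates on unsolvable monadic specifications.

Our last result shows that nesting cannot be dropped from Theorem~\ref{thm:main} or from Theorem~\ref{thm:decide}.

\begin{theorem}\label{thm:fork}
\thmname{Incomparable Sets of Computable Symbols}
Among the monadic specifications with two outputs and incomparable sets $\Sigma_1,\Sigma_2$:
\begin{enumerate}
\item[(i)] some have a winning strategy but no solution;
\item[(ii)] the existence of a solution is undecidable, even for those that have a winning strategy;
\item[(iii)] those that have a winning strategy are not recursively enumerable.
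\end{enumerate}
\end{theorem}
By (iii), no effective calculus can have refutations for exactly those specifications that have a winning strategy. Solutions of non-nested specifications can of course still be found by enumerating programs and proofs.

\section{Related Work}
Answer literals are due to Green~\cite{Green69}. Conditional answers appear in deductive synthesis~\cite{MW80}, and Tammet~\cite{Tammet95} proves completeness results for them in resolution. We take from~\cite{HKNV23} the synthesis problem and the idea of removing an answer literal while recording a branch. An extension of~\cite{HKNV23} to recursive programs is given in~\cite{HAHKVW24}.

The closest result is the completeness theorem for the SUPRA calculus~\cite{HHKW26}, which treats $k=1$. SUPRA already uses partitioned orderings and a superposition rule that unifies answers. It also has a superposition rule that builds conditional answers, applies an abstraction rule exhaustively, and selects all maximal literals. Our non-ground removal rule makes these three devices unnecessary and extends to any $k$. Hozzov\'a and Bj{\o}rner~\cite{HB25} use SMT solving for quantifier-free specifications with one set of computable symbols. They also treat built-in theories and partial functions, which our completeness theorem does not. Strategies for alternating quantifiers over linear arithmetic are synthesized in~\cite{FK18}.

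The rule Rem is a first-order counterpart of universal reduction in Q-resolution~\cite{KKF95}, and the proof of Theorem~\ref{thm:sound} follows the strategy extraction of Balabanov and Jiang~\cite{BJ12}. Restrictions like admissibility occur in hierarchic superposition~\cite{BGW94} and in unification under a mixed prefix~\cite{Miller92}. The analysis of a least false clause in Lemma~\ref{lem:model} is that of~\cite{BG94}. What we add to it is the family of models indexed by plays, their independence property, and the use of irreducible plays. For $k=1$, the equivalence of (a) and (b) alone is a compactness argument of the kind used to unwind total program schemas~\cite{KP75}.

The contrast between nested and incomparable information is well known from multi-player games and distributed reactive synthesis~\cite{PR79,PR90,FS05}. Theorems~\ref{thm:decide} and~\ref{thm:fork} establish it for recursion-free programs over first-order structures.

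\section{Conclusions}
With answer tuples and a layered ordering, fair saturation is a sound and complete synthesis method for nested first-order specifications, and hence for every linear quantifier prefix. It succeeds exactly when a winning strategy exists, and no algorithm achieves this without nesting. We have not implemented the calculus. Its practical performance, its combination with clause splitting, and completeness modulo built-in theories remain to be studied.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Soundness and Unification}

\paragraph{Proof of Theorem~\ref{thm:sound}.}
In~\eqref{eq:program}, the clauses $C_m$ and the terms $r_{m,i}$ are ground and have level at most $j$. By nesting and induction on $j$, it follows that $p_j$ is a program for $y_j$. Each Rem step contributes one branch. Since the $p_i$ are shared, the branch has size linear in the premise of the step. Steps with the same premise share their condition and their result, so the size bound follows.

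Suppose that $M$ satisfies $A\land\neg F[p_1,\dots,p_k]$. Interpret each $o_i$ as the value of $p_i$. Expand $M$ to a model of $N$, with $y_i$ taking the value of $o_i$. The new symbols do not occur in the programs, so the values of the programs do not change.

Every member of $\gr(S_0)$ is now true. Indeed, either one of its disequalities $o_i\not\simeq r_i$ is true, or every $y_i$ occurring in the original clause has been replaced by a term with the value of $o_i$.

The last entry of $\Pi$ is false, so there is a first false entry. It is not in $\gr(S_0)$ and is not entailed by earlier entries. Hence it is the conclusion of a Rem step, say the $m$-th of those that remove a $j$-th component. For each $m'$, the condition $B_{m'}$ holds exactly when the conclusion of the $m'$-th such step is false. So $B_m$ is true and $B_1,\dots,B_{m-1}$ are false. Therefore $p_j$, and with it $o_j$, has the value of $r_{m,j}$.

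The premise of the step is the disjunction of its conclusion and $o_j\not\simeq r_{m,j}$. Thus the premise is false too. It occurs earlier in $\Pi$, a contradiction.\qed

\paragraph{Proof of Lemma~\ref{lem:mgu}.}
Compute an ordinary idempotent mgu $\mu$ that uses only variables of $X$, and fail if there is none. For each variable $z$ occurring in some $x\mu$ with $x\in X$, put
\[\ell(z)=\min\{\lev(x): x\in X,\ z\text{ occurs in }x\mu\}.\]
Fail if some $x\mu$ contains a non-variable symbol of level above $\lev(x)$, or if the sort of some $z$ has no ground term of level at most $\ell(z)$. Otherwise, let $\rho$ replace each $z$ by a fresh variable $z'$ of level $\ell(z)$. The restriction $\theta$ of $\mu\rho$ to $X$ is an admissible unifier.

Let $\gamma$ be any admissible unifier. Then $x\gamma=x\mu\gamma$ for all $x\in X$. Hence the non-variable symbols of $x\mu$ have level at most $\lev(x)$, and $\lev(z\gamma)\le\ell(z)$ for each $z$. Any ground instance of $z\gamma$ also has level at most $\ell(z)$. So the procedure does not fail, and $\eta=\{z'\mapsto z\gamma\}_z$ is as required.\qed

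\paragraph{Proof of Lemma~\ref{lem:rules}.}
The conclusions are answer clauses because $\theta$ is admissible. Suppose that a conclusion is false under some interpretation and variable assignment. Then all disequalities of its answer are false. After applying $\theta$, the answer of each premise is a prefix of that answer, so its disequalities are false as well. If the instantiated premises were true, their parts without answers would therefore be true. These parts imply the part of the conclusion without its answer, by the laws of equality. This is a contradiction.\qed

\subsection{Completeness}\label{app:complete}
Since the ordering is layered, $t\preceq s$ implies $\lev(t)\le\lev(s)$ for ground terms. In particular, rewriting never raises the level of a term.

Fix a play $\ol{w}$ and write $R$ for $R_{\ol{w}}$. If $\cC=C\lor\ans(\ol{u})$ produces $l\to r$, then $l$ is the greatest term of $C$. A rule $l_2\to r_2$ produced later has $l_2\succeq l$, and so $l_2\succ l$ by (P3). Thus $l_2$ is not a subterm of $l$, and by (P3) $l$ is not a subterm of $l_2$. The system $R$ is therefore terminating and has no overlaps, so it is convergent. The same argument applies to $R_\cC$, and to $R_\cC\cup\{l\to r\}$ whenever (P2) and (P3) hold.

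We use two standard facts about $\cC=C\lor\ans(\ol{u})\in G_{\ol{w}}$.
\begin{enumerate}
\item[(F1)] \emph{If $\cC$ produces $l\to r$ and $C=C'\lor l\simeq r$, then $C$ is true and $C'$ is false in $R$.} Later rules have left-hand sides above $l$. They do not apply to the terms of $C$ or their reducts, so the claim follows from (P4).
\item[(F2)] \emph{If $C$ is false in $R$, then it is false in $R_\cC$.} A positive literal true in $R_\cC$ stays true in $R$. Let $s\not\simeq t$ be a literal of $C$ with $s\succeq t$, and let $l\to r$ be produced by some $\cD\succeq\cC$. If $s\succeq l$, then $s\not\simeq t$ is greater than $l\simeq r$, which gives $\cC\succ\cD$. Hence $l\succ s$. So $s$ and $t$ have the same normal forms in $R_\cC$ as in $R$.
\end{enumerate}

\paragraph{Proof of Lemma~\ref{lem:local}.}
Let $K$ be the set of all $C\lor\ans(\ol{u})\in G_{\ol{w}}$ that satisfy (P1) and $\lev(C)\le i$. For these we have $|\ol{u}|\le i-1$. Redundancy does not depend on the play, so $\ol{w}'$ gives the same set $K$.

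Clauses of level at most $i$ are smaller than clauses of higher level. Hence, for $\cC\in K$, all rules of $R_\cC$ are produced by members of $K$. Selection does not depend on the play either. By induction along $\succ$, each member of $K$ therefore produces the same rule, if any, for both plays.

If $C\lor\ans(\ol{u})$ produces $l\to r$, then $\lev(l)=\lev(C)$. So the rules produced by $K$ are exactly those whose left-hand side has level at most $i$. Only these rules can be used to normalize a term of level at most $i$.\qed

\paragraph{Proof of Lemma~\ref{lem:model}.}
In this proof, call a ground answer clause $C\lor\ans(\ol{u})$ \emph{false} if $\ol{u}$ is a prefix of $\ol{w}$ and $C$ is false in $R$. We show that $G_{\ol{w}}$ has no false member. Suppose otherwise, and let $\cC=C\lor\ans(\ol{u})$ be the least one.

No false $\cE\preceq\cC$ is redundant in $S^*$. Otherwise its clause would follow from the clauses of members of $G_{\ol{w}}$ below $\cC$, which are true in $R$. This has two consequences. First, $\cC=\cC_0\gamma$ for a persistent parent $\cC_0=C_0\lor\ans(\ol{u}_0)$. Second, by fairness and the minimality of $\cC$:
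\begin{quote}
$(*)$ No conclusion of an inference of the calculus from persistent clauses has a false ground instance smaller than $\cC$.
\end{quote}

\emph{Step 1: $|\ol{u}|<\lev(C)$.}
Suppose that $j=|\ol{u}|\ge\lev(C)$, so $j\ge1$. The non-variable symbols of $C_0$ have level at most $j$, and so does $x\gamma$ for every variable $x$ of $C_0$. Thus Rem applies to $\cC_0$, and its conclusion has the ground instance $C\lor\ans(u_1,\dots,u_{j-1})$. This contradicts $(*)$.

So $\cC$ satisfies (P1). Moreover, $C$ is not empty, since otherwise $|\ol{u}|=0$ and $\square\in S^*$.

\smallskip
\emph{Step 2: $x\gamma$ is irreducible by $R$ for every variable $x$ of $\cC_0$.}
If $x$ occurs in $\ol{u}_0$, then $x\gamma$ is a subterm of some $w_i$, which is irreducible by assumption. Suppose that $x$ occurs only in $C_0$ and $x\gamma$ is reducible. Let $\gamma'$ map $x$ to the normal form of $x\gamma$ and agree with $\gamma$ elsewhere. It is admissible because rewriting does not raise levels. Then $\cC_0\gamma'$ has the same answer as $\cC$, so it is a smaller false member of $G_{\ol{w}}$. This is a contradiction.

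\smallskip
\emph{Step 3: lifting.}
Consider an ER or EF inference from $\cC$, or a Sup inference into $\cC$ that applies a rule produced by some $\cD\in G_{\ol{w}}$. We claim that its conclusion is a ground instance of the conclusion of an inference from persistent clauses.

For Sup, (P1) gives $\cD=\cD_0\delta$ with a persistent parent $\cD_0$, which we rename apart from $\cC_0$. By Step~2, the rewritten position is a non-variable position of $C_0$. The answers of $\cC$ and $\cD$ are both prefixes of $\ol{w}$, so they agree on their common length. Hence $\gamma\cup\delta$ is an admissible unifier of all equations required by Sup. For ER and EF, $\gamma$ is an admissible unifier of the required equation.

By Lemma~\ref{lem:mgu}, in each case this unifier factors admissibly through the admissible mgu. The ordering and eligibility conditions hold for the parents, because $\succ$ is stable under substitution and selection is inherited. This proves the claim.

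\smallskip
\emph{Step 4: a smaller false conclusion.}
We find an inference as in Step~3 whose conclusion is false and smaller than $\cC$, contradicting $(*)$. The answer of such a conclusion is always a prefix of $\ol{w}$. There are three cases.

\smallskip
\emph{Case A: $C=C'\lor s\not\simeq t$, where $s\not\simeq t$ is eligible and $s\succeq t$.}
The terms $s$ and $t$ have the same normal form. If they are identical, ER gives $C'$, which is false and smaller.

Otherwise $s\succ t$, so $s$ is reducible. Write $s=s[l]$, where $l\to r$ is produced by $D'\lor l\simeq r\lor\ans(\ol{v})$. Sup gives $s[r]\not\simeq t\lor C'\lor D'$, which is false in $R$ by (F1). It is smaller than $C$, because $s[r]\not\simeq t$ and all literals of $D'$ are smaller than $s\not\simeq t$.

\smallskip
If Case~A does not apply, then nothing is selected and $C=C'\lor s\simeq t$ with $s\simeq t$ maximal. As this literal is false, we may assume $s\succ t$.

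\smallskip
\emph{Case B: $s$ is reducible by $R_\cC$.}
Write $s=s[l]$, where $l\to r$ is produced by some $D'\lor l\simeq r\lor\ans(\ol{v})$ smaller than $\cC$. Sup gives $s[r]\simeq t\lor C'\lor D'$, which is false in $R$ by (F1). The literals of $D'$ are smaller than $l\simeq r$, which is at most $s\simeq t$. So the conclusion is smaller than $C$.

\smallskip
\emph{Case C: $s$ is irreducible by $R_\cC$.}
By (F1), $\cC$ produces no rule. However, (P1) and (P3) hold, and $C$ is false in $R_\cC$ by (F2). So either $s\simeq t$ occurs again in $C'$, or some literal of $C'$ is false in $R_\cC$ and true in $R_\cC\cup\{s\to t\}$.

In the second case, that literal is positive and the new rule is used to normalize it. Its sides are distinct and at most $s$. It is therefore $s\simeq t'$ with $t'\prec s$, where $t$ and $t'$ have the same $R_\cC$-normal form.

In both cases $C=C''\lor s\simeq t'\lor s\simeq t$, where $s\succ t,t'$ and $t\simeq t'$ is true in $R$. EF gives $t\not\simeq t'\lor s\simeq t'\lor C''$, which is false in $R$ and smaller than $C$.

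\smallskip
Hence $G_{\ol{w}}$ has no false member. Take a clause of $N$, replace each $y_i$ by $w_i$, and replace the other variables by arbitrary ground terms. This substitution is admissible, and the corresponding instance of the initial answer clause lies in $G_{\ol{w}}$. So the instantiated clause is true in $M_{\ol{w}}$. Every element of $M_{\ol{w}}$ is the value of a ground term. Thus $M_{\ol{w}}$ satisfies $N$ with $\ol{y}$ taking the values $\ol{w}$, and so it satisfies $A\land\neg F[\ol{w}]$.\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
By Theorem~\ref{thm:sound} and Lemma~\ref{lem:rules}, (c) implies (b) and the returned programs form a solution. Every solution gives a winning strategy, so (b) implies (a).

Suppose that (c) fails, and let $\tau_1,\dots,\tau_k$ be any strategy. We define a play $\ol{w}$ by recursion. Given $w_1,\dots,w_{i-1}$, put
\[\ol{w}^{\,i}=(w_1,\dots,w_{i-1},d_i,\dots,d_k),\qquad t_i=\tau_i(\view_i(M_{\ol{w}^{\,i}})).\]
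Let $w_i$ be the normal form of $t_i$ in $R_{\ol{w}^{\,i}}$. It is a $\Sigma_i$-term, since rewriting does not raise levels.

The final play $\ol{w}$ agrees with $\ol{w}^{\,i}$ in its first $i-1$ components. By Lemma~\ref{lem:local}, $t_i=\tau_i(\view_i(M_{\ol{w}}))$, and $w_i$ is the normal form of $t_i$ in $R_{\ol{w}}$. In particular, every $w_i$ is irreducible by $R_{\ol{w}}$. By Lemma~\ref{lem:model}, $M_{\ol{w}}$ satisfies $A\land\neg F[\ol{w}]$. Since $w_i$ and $t_i$ have the same value in $M_{\ol{w}}$, the strategy is not winning. So (a) fails.\qed

\subsection{Monadic Specifications}
We use three classical results.
\begin{itemize}
\item The monadic second-order (MSO) theory of a full finitely branching tree with its successor functions is decidable~\cite{Rabin69}. Hence so is the MSO theory of the algebra of ground terms over finitely many constants and unary function symbols, which is a finite union of such trees.
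\item Satisfiability of first-order sentences over nonempty finite words on two letters, with order and letter predicates, is not decidable in elementary time~\cite{Stockmeyer74}.
\item It is undecidable whether a deterministic two-counter machine halts when started with both counters zero~\cite{Minsky67}. Hence the machines that do not halt are not recursively enumerable.
\end{itemize}

\paragraph{Proof of Theorem~\ref{thm:decide}.}
Consider the following game. In round $i=1,\dots,k$, the opponent fixes the truth values of all ground predicate atoms over $\Sigma_i$ that are not yet fixed. The player then chooses a ground $\Sigma_i$-term $w_i$. After round $k$, the opponent fixes the remaining predicate atoms, which determines a Herbrand interpretation $I$. The player wins if $I$ satisfies $A\rightarrow F[\ol{w}]$.

We claim that the player can force a win exactly when the specification has a winning strategy. In a Herbrand interpretation equality is syntactic, so $\view_i(I)$ is known in round $i$. A winning strategy for the specification therefore wins the game.

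Conversely, suppose that the player can force a win. By nesting, the opponent's first $i$ moves are determined by the truth values of the predicate atoms over $\Sigma_i$. So the player's $i$-th move defines a function $\tau_i$ of $\view_i$. Let $M$ be any interpretation, and let $\ol{w}$ be the terms chosen by these functions in $M$. Let $I$ be the Herbrand interpretation with the same true ground predicate atoms as $M$. Then $\ol{w}$ is the player's response to $I$, so $I$ does not satisfy $A\land\neg F[\ol{w}]$. This formula is universal and equality-free, so $M$ does not satisfy it either. This proves the claim.

By Theorem~\ref{thm:main}, a solution exists exactly when the player can force a win.

\smallskip
\emph{Decidability.}
A Herbrand interpretation is a finite tuple of sets of ground terms and of truth values. The set $H_i$ of ground $\Sigma_i$-terms is MSO-definable in the term algebra. So is the relation $I\sim_i I'$ which states that $I$ and $I'$ agree on the predicate atoms over $\Sigma_i$. The player can force a win if and only if
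\[
\forall I_1\,\exists w_1{\in}H_1\ \forall I_2{\sim_1}I_1\,\exists w_2{\in}H_2\ \cdots\ \forall I_{k+1}{\sim_k}I_k.\ \ I_{k+1}\models A\rightarrow F[\ol{w}].
\]
This is an MSO sentence about the term algebra, so its truth is decidable.

\smallskip
\emph{Lower bound.}
Let $\varphi=Q_1z_1\dots Q_nz_n.\psi$ be a prenex sentence about words over $\{a,b\}$. We may assume that $\psi$ is a positive Boolean combination of atoms $z\le z'$, $z<z'$ and letter tests.

We represent words as ground terms over a constant $\varepsilon$ and unary symbols $a,b$. The positions of a word are its subterms other than $\varepsilon$, ordered by the subterm relation $\sqsubseteq$. The letter at a position is its top symbol. Note that $z<z'$ amounts to $a(z)\sqsubseteq z'\lor b(z)\sqsubseteq z'$.

We use outputs $y_0,\dots,y_n$ and no assumptions. Put $\Sigma_0=\{\varepsilon,a,b\}$. If $Q_i=\forall$, let $\Sigma_i$ extend $\Sigma_{i-1}$ by a fresh unary predicate $X_i$. Otherwise let $\Sigma_i=\Sigma_{i-1}$. Let $\Phi$ state that:
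\begin{itemize}
\item $y_0,\dots,y_n$ all have top symbol $a$ or $b$, and $y_i\sqsubseteq y_0$ for all $i$;
\item for each $i$ with $Q_i=\forall$, either $X_i(y_i)$ holds or no position of $y_0$ is in $X_i$;
\item $\psi[y_1,\dots,y_n]$ holds.
\end{itemize}
Thus $\Phi$ is a positive Boolean combination of atoms $X_i(y_i)$ and statements of the three kinds listed below. In Herbrand interpretations, each statement says that a term $u$ lies in the least set $Z$ satisfying a universal formula $K$. It is therefore equivalent to $\forall Z.(K\rightarrow Z(u))$.
\[
\begin{array}{l|l|l}
\text{statement}&\ K&\ u\\\hline
s\sqsubseteq t&\ Z(t)\land\bigwedge_{c\in\{a,b\}}\forall x.(Z(c(x))\rightarrow Z(x))&\ s\\
t\text{ has top symbol }c&\ \forall x.Z(c(x))&\ t\\
\text{no position of $t$ is in }X_i\ &\ Z(\varepsilon)\land\bigwedge_{c\in\{a,b\}}\forall x.(Z(x)\land\neg X_i(c(x))\rightarrow Z(c(x)))\ &\ t
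\end{array}
\]
Obtain $F$ from $\Phi$ by replacing each occurrence of such a statement by $K\rightarrow Z(u)$, with a fresh uncomputable predicate $Z$ for each occurrence. Then $\neg F$ is universal, so the specification is monadic and nested. The occurrences are positive and use distinct predicates, so $\Phi$ is equivalent to $\forall\ol{Z}.F$. The opponent fixes $\ol{Z}$ last. Hence the player can force a win exactly when the player can enforce $\Phi$.

Suppose that a word $w$ satisfies $\varphi$. The player sets $y_0=w$. In a universal round, the player picks a position in $X_i$ if there is one, and any position otherwise. In an existential round, the player picks a witness for the corresponding quantifier of $\varphi$. This enforces $\Phi$.

Conversely, suppose that the player can enforce $\Phi$. There are no predicate atoms over $\Sigma_0$, so the first move is a fixed nonempty word $w$. In a universal round, the opponent can force $y_i$ to be any position $v$ of $w$ by choosing $X_i=\{v\}$. The player's moves in the existential rounds then witness that $w$ satisfies $\varphi$.

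The reduction takes polynomial time, so the lower bound follows.\qed

\paragraph{Proof of Theorem~\ref{thm:fork}.}
Consider a deterministic two-counter machine with initial state $q_0$ and halting state $q_h$. A \emph{configuration} is a triple $(q,m,n)$ with $m,n\in\mathbb{N}\cup\{\infty\}$. Let $\mathit{Reach}$ be the set of configurations reachable from $(q_0,0,0)$. All of them have finite counters.

For $i=1,2$, let $\Sigma_i$ consist of a constant $0$, a unary function $\suc$, unary predicates $X_i,Y_i$, and a nullary predicate $Q_{i,q}$ for each state $q$. Let $T$ be an uncomputable unary predicate. The formula $A$ states $\neg T(0)$ and $T(\suc(0))$, and that for each $i$ exactly one $Q_{i,q}$ holds.

In a model of $A$, $\view_i$ determines a configuration $c_i=(q,m,n)$. Here $Q_{i,q}$ holds, and $m$ is the least number for which $X_i(\suc^m(0))$ is false, or $\infty$ if there is none. The value $n$ is defined in the same way from $Y_i$.

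For configurations $c,c'$, let $I(c,c')$ be the following model of $A$, which has $c_1=c$ and $c_2=c'$. Its domain is $\mathbb{N}$ with zero and successor, and $T=\{1\}$. A counter value $m$ is represented by the set $\{e\in\mathbb{N}:e<m\}$.

Let $m_1,m_2$ be the first counters of $c_1,c_2$. Each formula below implies the relation next to it in every model of $A$, and is equivalent to it in every $I(c,c')$. We put $\infty+1=\infty$.
\[
\begin{array}{l@{\qquad}l}
\neg X_1(0)&m_1=0\\
\forall x.X_1(x)&m_1=\infty\\
\forall x.(X_1(x)\leftrightarrow X_2(x))&m_1=m_2\\
X_2(0)\land\forall x.(X_2(\suc(x))\leftrightarrow X_1(x))&m_2=m_1+1\\
X_1(0)\land\forall x.(X_1(\suc(x))\leftrightarrow X_2(x))&m_1=m_2+1
\end{array}
\]
The second counter is treated in the same way. Positive combinations of these formulas and the atoms $Q_{i,q}$ give four universal formulas with the same two properties:
\begin{itemize}
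\item $\mathit{Init}$, for $c_1=(q_0,0,0)$;
\item $\mathit{Step}$, for ``$c_2$ is the successor of $c_1$'';
\item $\mathit{Same}$, for $c_1=c_2$;
\item $\mathit{Inf}$, for ``$c_1$ has an infinite counter''.
\end{itemize}
Let $F$ be the negation of
\[
\begin{split}
&(\mathit{Init}\land\neg T(y_1))\ \lor\ (\mathit{Step}\land T(y_1)\land\neg T(y_2))\\
&\lor\ (\mathit{Same}\land T(y_2)\land\neg T(y_1))\ \lor\ (\mathit{Inf}\land T(y_1)),
\end{split}
\]
and let $F'$ be $F\land\neg(Q_{1,q_h}\land T(y_1))$. Both give monadic specifications with incomparable $\Sigma_1,\Sigma_2$.

Let $\tau_i^*$ return $\suc(0)$ if $c_i\in\mathit{Reach}$, and $0$ otherwise. This falsifies all four disjuncts in every model of $A$, so it is a winning strategy for $F$. If the machine does not halt, it is also winning for $F'$.

Now take any winning strategy for $F$. In $I(c,c')$, $\view_1$ depends only on $c$, and $\view_2$ only on $c'$. Let $J_i$ be the set of configurations on whose view the $i$-th function returns $\suc(0)$. We apply the winning condition to the models $I(c,c')$. The first disjunct gives $(q_0,0,0)\in J_1$. The second shows that successors of members of $J_1$ lie in $J_2$. The third gives $J_2\subseteq J_1$. Together with the fourth, we obtain:
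\begin{equation}\label{eq:inv}
\mathit{Reach}\subseteq J_1,\quad\text{and all members of $J_1$ have finite counters.}
\end{equation}

We claim that $F$ has a solution if and only if $\mathit{Reach}$ is finite. If it is finite, then ``$c_i\in\mathit{Reach}$'' is a ground quantifier-free condition over $\Sigma_i$, so each $\tau^*_i$ is given by a program.

Conversely, take the strategy given by a solution. It consults finitely many atoms. So there is a bound $b$ such that it consults no $X_1(\suc^e(0))$ or $Y_1(\suc^e(0))$ with $e\ge b$. If a member of $J_1$ had a counter of value at least $b$, changing this value to $\infty$ would give another member of $J_1$. This contradicts~\eqref{eq:inv}. Hence $J_1$ is finite, and so is $\mathit{Reach}$.

For (i), take a machine that increments a counter forever.

For (ii), note that $F$ always has a winning strategy. A procedure deciding whether it has a solution would decide whether $\mathit{Reach}$ is finite. This would decide halting. If $\mathit{Reach}$ is infinite, the machine does not halt. Otherwise we simulate it until it halts or repeats a configuration.

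For (iii), a winning strategy for $F'$ is also winning for $F$, and its set $J_1$ contains no configuration with state $q_h$. By~\eqref{eq:inv}, the machine then does not halt. The converse was shown above. So $F'$ has a winning strategy if and only if the machine does not halt.\qed

\end{document}
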